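# Adaptive Linear Approximation of Copositive Programs: Convergence without a Mesh Hypothesis, and Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bundfuss and Dür bound a copositive program from both sides by linear programs built on a simplicial partition, which they refine by bisecting a longest active edge. Their convergence theorems assume that all edges, or at least the active ones, become short. We remove this assumption: for every strictly feasible program, the inner bounds converge to the optimal value. The outer bounds converge as well if some outer LP has a nonempty bounded optimal set, and they can fail to converge otherwise.

We then give a second selection rule. For any fixed bisection scheme, it matches the inner bound of every partition in that scheme with at most $d+2$ times as many bisections, where $d$ is the number of free variables. Suppose that Maubach's scheme is used and that the program is strictly feasible with a nonempty bounded optimal set. Then the rule reduces the gap to $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations if some optimal matrix has finitely many zeros in the standard simplex, and in $O(\varepsilon^{-k/2})$ iterations if its zero set has dimension $k\ge1$. For this scheme and matrices of order $n\ge k+2$, these orders are best possible.

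**Key words.** copositive programming, simplicial partition, adaptive refinement, rate of convergence

**AMS subject classifications.** 90C05, 90C20, 90C25, 90C34

## 1. Introduction

A symmetric $n\times n$ matrix $X$ is copositive if $x^TXx\ge0$ for all $x\in\mathbb R^n_+$. Such matrices form a closed convex cone $\mathcal C$. We consider the problem

$$
\text{(CP)}\qquad z^*=\sup\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i\ (i=1,\dots,m),\ X\in\mathcal C\}.
$$

Problems of this form are dual to exact reformulations of many binary and nonconvex quadratic programs [6].

Bundfuss and Dür [5] attach an inner and an outer linear approximation of (CP) to each simplicial partition of the standard simplex. For a bounded feasible set with a strictly feasible point, they prove two convergence theorems:

- Both bounds converge to $z^*$ if the diameter of the partitions tends to zero [5, Theorem 4.2].
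- Their implementation bisects only a longest edge among those whose constraints are active in the inner problem. The inner bounds then converge, provided that the length of this edge tends to zero [5, Theorem 5.2].

The second hypothesis concerns the run of the algorithm rather than its input. Whether the implemented method converges without it is left open in [5], as is the convergence of its outer bounds. No rate is given.

We settle both convergence questions and obtain rates for a modified method.

1. For every strictly feasible program, the inner bounds of the longest active edge rule converge to $z^*$. This holds for every starting partition, every choice of LP solutions, and every way of breaking ties. The outer bounds converge too if one of the outer problems has a nonempty bounded optimal set (Theorem 4.2). This last condition cannot be omitted (Example 6.1).

2. A rule that refines the simplices belonging to an LP basis is nearly optimal on every instance. If some selection of $L$ bisections from a fixed scheme achieves a certain inner bound, the rule achieves it within $L$ iterations and $(d+2)L$ bisections (Theorem 5.1). Here $d$ is the dimension of the solution set of the equations in (CP).

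3. With Maubach's scheme, strict feasibility, and a nonempty bounded optimal set, the rate of this rule is governed by the dimension $k$ of the zero set of an optimal matrix (Theorem 5.4). For $k=0$ the gap decreases geometrically. Neither uniqueness nor strict complementarity is needed.

### 1.1. Notation

Let $n\ge2$. We write $\mathcal S$ for the symmetric $n\times n$ matrices, $E$ for an all-ones matrix, and $\Delta^S=\operatorname{conv}\{e_1,\dots,e_n\}$. The symbol $\|\cdot\|$ means the Euclidean norm for vectors and the spectral norm for matrices.

The affine space $\mathcal A\subseteq\mathcal S$ defined by the equations of (CP) is assumed nonempty, and $d=\dim\mathcal A$. A matrix $\widehat X\in\mathcal A$ is *strictly feasible* if $x^T\widehat Xx>0$ on $\Delta^S$. For $X\in\mathcal C$, let $Z(X)=\{x\in\Delta^S:x^TXx=0\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the instance, and in particular on $n$.

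### 1.2. Relations to previous work

Error bounds for uniform polyhedral approximations of $\mathcal C$ were obtained by Bomze and de Klerk [4] and Yıldırım [17]. Ahmed, Dür, and Still [2] interpret the approximations of [4, 5] as discretizations of a semi-infinite program and bound the error in terms of the mesh size. Our estimates use the same standard device of mixing with a strictly feasible point. They are applied only to the few constraints that determine the inner solution.

Dickinson [8] disproved several plausible statements about when repeated subdivision produces small simplices, and gave a scheme that guarantees it. Ahmadi, Dash, Hua, and Stellato [1] recently combined simplicial partitions with sum of squares certificates, branching along a longest edge of the selected simplex. We know of no earlier convergence proof for the unmodified longest active edge rule that avoids a hypothesis on edge lengths.

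Other methods rely on an oracle for minimizing a quadratic form over $\Delta^S$, which is an NP-hard problem. The ellipsoid method is one of them. Another is the subgradient method of Nishijima, Poirion, and Takeda [15], which needs $O(\varepsilon^{-2})$ approximate oracle calls. In semi-infinite programming, fast convergence of adaptive discretizations is known under regularity assumptions at the solution [11, 12, 16]. Of these, the dyadic refinement method [12] for total variation minimization is closest to our case $k=0$. The algorithms below solve only linear programs, and their inner solutions are exactly feasible.

The counting argument in Theorem 5.1 is modeled on Clarkson's analysis of linear programming in small dimension [7]. Counting cells near a set of minimizers, as we do in Theorem 5.4, is familiar from branch and bound [10].

### 1.3. Outline of the paper

Section 2 recalls the approximating cones. Section 3 contains the main combinatorial result, that longest active edges cannot stay long, and section 4 derives convergence from it. The basis rule is analyzed in section 5. Section 6 gives lower bounds for both rules.

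## 2. Polyhedral approximations

A *partition* $\mathcal P$ is a finite family of $(n-1)$-dimensional simplices with disjoint relative interiors and union $\Delta^S$. It need not be face-to-face. Let $V_{\mathcal P}$ and $E_{\mathcal P}$ be the sets of vertices and edges of its simplices, and let $\delta(\mathcal P)$ be the largest edge length. The cones of [5] are

$$
\begin{aligned}
\mathcal O_{\mathcal P}&=\{X\in\mathcal S: v^TXv\ge0\text{ for all }v\in V_{\mathcal P}\},\\
\mathcal I_{\mathcal P}&=\{X\in\mathcal O_{\mathcal P}: u^TXv\ge0\text{ for all }\{u,v\}\in E_{\mathcal P}\}.
\end{aligned}
$$

By bilinearity,

$$
X\in\mathcal I_{\mathcal P}\iff x^TXy\ge0\text{ whenever $x,y$ lie in a common simplex of }\mathcal P. \tag{2.1}
$$

Hence $\mathcal I_{\mathcal P}\subseteq\mathcal C\subseteq\mathcal O_{\mathcal P}$. Refinement enlarges the first cone and shrinks the last.

Replacing $\mathcal C$ in (CP) by these cones gives linear programs (ILP) and (OLP), with values

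$$z^{\mathcal I}(\mathcal P)\le z^*\le z^{\mathcal O}(\mathcal P).$$

An infeasible problem has value $-\infty$, and an unbounded one has value $+\infty$. For a sequence of partitions $\mathcal P_\ell$, we abbreviate the values by $z^{\mathcal I}_\ell$ and $z^{\mathcal O}_\ell$.

Expanding $(u-v)^TY(u-v)$ gives, for every $Y\in\mathcal S$,

$$
2u^TYv\ \ge\ u^TYu+v^TYv-\|Y\|\,\|u-v\|^2. \tag{2.2}
$$

We also use a standard fact. If a linear function has a nonempty bounded set of maximizers on a closed convex set, then all its superlevel sets there are bounded, because the nonempty ones have the same recession cone. Put

$$K(\mathcal P)=\{X\in\mathcal A\cap\mathcal O_{\mathcal P}:\langle C,X\rangle\ge z^*\}.$$

For finite $z^*$, it follows that $K(\mathcal P)$ is bounded if and only if (OLP) has a nonempty bounded optimal set.

**Lemma 2.1.** *Suppose that (CP) has a nonempty bounded optimal set. Let $\mathcal P_\ell$ be successive refinements with $\delta(\mathcal P_\ell)\to0$. Then the sets $K(\mathcal P_\ell)$ decrease to the optimal set, and they are bounded for large $\ell$.*

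*Proof.* The first claim follows from $\bigcap_\ell\mathcal O_{\mathcal P_\ell}=\mathcal C$ [5, Theorem 3.6]. Take an open ball containing the optimal set. The sets $K(\mathcal P_\ell)$ meet its boundary in nested compact sets with empty intersection, so one of these compact sets is empty. By convexity, the corresponding $K(\mathcal P_\ell)$ lies inside the ball. □

## 3. Bisection of longest active edges

Given $X\in\mathcal I_{\mathcal P}$, an edge $\{u,v\}\in E_{\mathcal P}$ is *active* if $u^TXv=0$. To *bisect* an edge means to split, at its midpoint, every simplex that has it as an edge.

**Theorem 3.1.** *Let $\mathcal P_0,\mathcal P_1,\dots$ be an infinite sequence of partitions, and let $X_\ell\in\mathcal I_{\mathcal P_\ell}$ be arbitrary. Suppose that $\mathcal P_{\ell+1}$ arises from $\mathcal P_\ell$ by bisecting a longest edge among those active for $X_\ell$. Denote the length of this edge by $\alpha_\ell$.*

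*For every $h\in(0,1]$ there is a number $T$, depending only on $n$ and $h$, such that $\alpha_\ell<h$ for some $\ell<2^T|\mathcal P_0|$. Moreover, $\liminf_{\ell\to\infty}\alpha_\ell=0$.*

Bisecting long edges does not by itself make simplices small. For example, one vertex of a triangle can move alternately halfway toward each of the other two, forever. We encode nested simplices by words and show that the selection rule excludes all behavior of this kind.

### 3.1. Admissible words

A *word on $r$ indices* is a sequence of letters $(i_0,j_0),(i_1,j_1),\dots$, where $i_t\ne j_t$ belong to $\{1,\dots,r\}$. It defines points $p^t_1,\dots,p^t_r\in\mathbb R^r$ by

$$
p^0_\nu=e_\nu,\qquad p^{t+1}_{i_t}=\tfrac12\big(p^t_{i_t}+p^t_{j_t}\big),\qquad p^{t+1}_\nu=p^t_\nu\quad(\nu\ne i_t).
$$

Let $R_t=\{i_0,\dots,i_{t-1}\}$ be the set of indices that have moved before step $t$.

**Definition 3.2.** Let $\theta>0$. Consider the following conditions at position $t$:

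- (W1) $\|p^t_{i_t}-p^t_{j_t}\|_1\ge\theta$.
- (W2) If $j_t\notin R_t$, then $q=p^t_{i_t}$ satisfies $\theta q_{j_t}\le\sum_{\nu\in R_t}q_\nu$.

A word is *$\theta$-admissible* if every finite block of consecutive letters satisfies (W1) and (W2) at all its positions. Here each block is regarded as a word of its own, started from the unit vectors.

**Lemma 3.3.** *For fixed $r$ and $\theta>0$, the $\theta$-admissible words on $r$ indices have bounded length.*

*Proof.* We use induction on $r$. For $r=1$ there are no letters. Let $r\ge2$, and suppose that the lengths are unbounded. The alphabet is finite, so König's lemma gives an infinite admissible word. After deleting an initial block, we may assume that each index either never moves or moves infinitely often. Call these two sets of indices $F$ and $W$. Clearly $W\neq\emptyset$.

The compact convex sets $\Sigma_t=\operatorname{conv}\{p^t_1,\dots,p^t_r\}$ are nested. Let $\Sigma$ be their intersection, and let $x$ be an extreme point of $\Sigma$. Along a subsequence, each $p^t_\nu$ converges to a point $\bar p_\nu\in\Sigma$. Then $x\in\operatorname{conv}\{\bar p_1,\dots,\bar p_r\}$, so $x=\bar p_\nu$ for some $\nu$.

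Suppose that $\nu\in W$, and let $t'$ be the time of the last move of $\nu$ before $t$. Then $t'\to\infty$ as $t\to\infty$. By (W1), $p^t_\nu$ is the midpoint of two points of $\Sigma_{t'}$ at $1$-norm distance at least $\theta$. Passing to a further subsequence shows that $x$ is the midpoint of two distinct points of $\Sigma$, which is impossible. Hence $\nu\in F$ and $x=e_\nu$.

It follows that $F\ne\emptyset$ and $\Sigma\subseteq\operatorname{conv}\{e_\nu:\nu\in F\}$. By compactness,

$$
\rho_t:=\max_{q\in\Sigma_t}\sum_{\nu\in W}q_\nu\ \longrightarrow\ 0. \tag{3.1}
$$

A block that uses only indices from $W$ is an admissible word on $|W|<r$ indices. By induction, there is a $T'$ such that every block of $T'$ letters contains a letter $(i,j)$ with $j\in F$. There are fewer than $r^2$ letters. In every block of length $L=r^2T'$, some such letter therefore occurs twice, say at positions $s<t$.

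Since $p^s_j=e_j$, the $j$th coordinate of $p^{s+1}_i$ is at least $1/2$. Each further step leaves at least half of this coordinate, so the $j$th coordinate of $p^t_i$ is at least $2^{-L}$. We have $R_t\subseteq W$ and $j\notin W$. Thus (W2), applied to the initial block ending at position $t$, gives

$$\theta\,2^{-L}\le\rho_t.$$

This holds for arbitrarily large $t$ and contradicts (3.1). □

### 3.2. Chains of simplices

In the setting of Theorem 3.1, a *chain* is a sequence $\Delta_0\supset\Delta_1\supset\cdots$ in which $\Delta_t\in\mathcal P_{\ell_t}$ is split in iteration $\ell_t$, and $\Delta_{t+1}$ is one of its halves.

Number the vertices of $\Delta_0$ as $v_1,\dots,v_n$, and give each new vertex the number of the vertex it replaces. The chain then defines a word on $n$ indices. The vector $p^t_\nu$ lists the barycentric coordinates of the $\nu$th vertex of $\Delta_t$ with respect to $\Delta_0$.

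**Lemma 3.4.** *Let $0<h\le1$, and suppose that $\alpha_\ell\ge h$ for all $\ell<L$. Then the word of every chain formed in these iterations is $\theta$-admissible for $\theta=h/3$.*

*Proof.* A block of the word is the word of a subchain. It therefore suffices to verify (W1) and (W2) at an arbitrary position $t$ of an arbitrary chain. Since $\|v_\nu\|\le1$, we have

$$h\le\alpha_{\ell_t}\le\|p^t_{i_t}-p^t_{j_t}\|_1,$$

which proves (W1).

For (W2), let $j=j_t\notin R_t$ and $q=p^t_{i_t}$. The edge selected in iteration $\ell_t$ joins $a=v_j$ to $u=\sum_\nu q_\nu v_\nu$. We claim that, for each $\nu\ne j$, the partition $\mathcal P_{\ell_t}$ has an edge $\{a,w_\nu\}$ with

$$
w_\nu=a+\tau_\nu(v_\nu-a),\qquad \theta\le\tau_\nu\le1,\qquad \tau_\nu=1\ \text{ if }\nu\notin R_t.
$$

If $\nu\notin R_t$, both $a$ and $v_\nu$ are vertices of $\Delta_t$, and the claim is clear. Otherwise, follow the edge $\{a,v_\nu\}$ from iteration $\ell_0$ onward. It remains an edge until it is bisected, and then we continue with the half containing $a$. Only edges of length at least $h$ are bisected. So we end with the original edge or with an edge of length at least $h/2$. As $\|v_\nu-a\|\le\sqrt2$, the claim follows.

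Suppose that (W2) fails. Then

$$
\sigma:=\sum_{\nu\ne j}\frac{q_\nu}{\tau_\nu}\ \le\ 1-q_j+\frac1\theta\sum_{\nu\in R_t}q_\nu\ <\ 1,
\qquad
u-a=\sum_{\nu\ne j}\frac{q_\nu}{\tau_\nu}(w_\nu-a).
$$

Write $X=X_{\ell_t}$. Since $\{a,u\}$ is active,

$$
0=a^TXu=(1-\sigma)\,a^TXa+\sum_{\nu\ne j}\frac{q_\nu}{\tau_\nu}\,a^TXw_\nu.
$$

All terms on the right are nonnegative. Hence $\{a,w_\nu\}$ is active whenever $q_\nu>0$, and its length is then at most $\alpha_{\ell_t}$. We obtain

$$\alpha_{\ell_t}=\|u-a\|\le\sigma\alpha_{\ell_t}<\alpha_{\ell_t},$$

a contradiction. □

*Proof of Theorem 3.1.* Let $T$ be the largest length of an $(h/3)$-admissible word on $n$ indices. Suppose that $\alpha_\ell\ge h$ for all $\ell<L$. By Lemma 3.4, the simplices of $\mathcal P_0,\dots,\mathcal P_L$ form $|\mathcal P_0|$ binary trees of depth at most $T$. Each iteration splits at least one simplex, so $L\le(2^T-1)|\mathcal P_0|$. This proves the first assertion. Applying it to every tail of the sequence gives the second. □

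## 4. The adaptive approximation algorithm

### 4.1. Algorithm framework

Algorithm 1 is the method of [5, sections 4.1 and 5.1]. We omit the tolerance test in order to study infinite runs. We also add Step 4, since the selection rule of [5] is undefined while (ILP) is infeasible.

**Algorithm 1** (longest active edge rule).

1. Choose a partition $\mathcal P_0$ and set $\ell=0$.
2. Solve (ILP) and (OLP) for $\mathcal P_\ell$. Stop if (ILP) is unbounded.
3. If (ILP) is feasible, let $X_\ell$ be any optimal solution.
4. Otherwise, minimize $\tau$ subject to $X\in\mathcal A$ and $X+\tau E\in\mathcal I_{\mathcal P_\ell}$. Set $X_\ell=X+\tau E$ for any minimizer $(X,\tau)$.
5. If no edge is active for $X_\ell$, set $\alpha_\ell=0$ and stop.
6. Bisect a longest active edge, of length $\alpha_\ell$, to obtain $\mathcal P_{\ell+1}$. Increase $\ell$ and go to Step 2.

Since $u^TEv=1$ for $u,v\in\Delta^S$, the linear program in Step 4 is feasible. Infeasibility of (ILP) forces $\tau>0$ at all its feasible points. Its minimum is therefore attained and positive.

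### 4.2. Convergence

**Lemma 4.1.** *Suppose that iteration $\ell$ does not stop in Step 2. Let $Y\in\mathcal A$ satisfy $v^TYv\ge\frac12\|Y\|\alpha_\ell^2$ for all $v\in V_{\mathcal P_\ell}$. Then (ILP) is feasible for $\mathcal P_\ell$, and $z^{\mathcal I}_\ell\ge\langle C,Y\rangle$.*

*Proof.* The matrix $Y$ satisfies all vertex constraints. By (2.2), it also satisfies the constraints of the active edges. The other edge constraints are strict at $X_\ell$. Hence $(1-t)X_\ell+tY\in\mathcal I_{\mathcal P_\ell}$ for small $t>0$.

If $X_\ell=X+\tau E$ came from Step 4, this matrix would equal $\big((1-t)X+tY\big)+(1-t)\tau E$, contradicting the minimality of $\tau$. So $X_\ell$ is optimal for (ILP), and comparing objective values gives the claim. □

**Theorem 4.2.** *Assume that (CP) has a strictly feasible point. If Algorithm 1 stops in iteration $\ell$, then $z^{\mathcal I}_\ell=z^*=z^{\mathcal O}_\ell$. Every infinite run has the following properties.*

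(a) *(ILP) is feasible for large $\ell$, and $z^{\mathcal I}_\ell\to z^*$. The case $z^*=+\infty$ is included.*

(b) *Every accumulation point of $\{X_\ell\}$ is optimal for (CP). Such points exist if the optimal set of (CP) is nonempty and bounded.*

(c) *If (OLP) has a nonempty bounded optimal set in some iteration, then $z^{\mathcal O}_\ell\to z^*$.*

*Proof.* After a stop in Step 2, all three values are $+\infty$. After a stop in Step 5, Lemma 4.1 applies to every feasible point of (OLP), so $z^{\mathcal I}_\ell\ge z^{\mathcal O}_\ell$.

Now consider an infinite run. Let $\widehat X$ be strictly feasible, and put $\mu=\min_{x\in\Delta^S}x^T\widehat Xx>0$.

(a) Let $Y$ be any strictly feasible matrix. By Theorem 3.1, it satisfies the hypothesis of Lemma 4.1 in some iteration. By monotonicity, (ILP) is feasible and $z^{\mathcal I}_\ell\ge\langle C,Y\rangle$ from then on. Every feasible $X$ is a limit of the strictly feasible matrices $(1-t)X+t\widehat X$ as $t\searrow0$. Hence $z^{\mathcal I}_\ell\to z^*$.

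(b) For large $\ell$, the matrices $X_\ell$ lie in the closed feasible set of (CP), and their values tend to $z^*$. This gives the first claim. The second follows from the boundedness of superlevel sets.

(c) Let $\ell_1$ be such an iteration. Then $z^*$ is finite and $K(\mathcal P_{\ell_1})$ is bounded. Let $M$ bound the norms of $\widehat X$ and of all matrices in this set. For $\ell\ge\ell_1$, (OLP) has an optimal solution $X^{\mathcal O}\in K(\mathcal P_{\ell_1})$.

Put $s=M\alpha_\ell^2/(2\mu)$. If $s\le1$, Lemma 4.1 applies to $Y=(1-s)X^{\mathcal O}+s\widehat X$ and yields

$$
z^{\mathcal O}_\ell-z^{\mathcal I}_\ell\ \le\ \frac{M}{2\mu}\big(z^{\mathcal O}_{\ell_1}-\langle C,\widehat X\rangle\big)\,\alpha_\ell^2.
$$

The gap is nonincreasing and $\liminf\alpha_\ell=0$, so the gap tends to zero. □

The condition in (c) can be tested by linear programming. If (CP) has a nonempty bounded optimal set, Lemma 2.1 shows that finitely many uniform refinements produce a starting partition that satisfies it. For a strictly feasible program, Algorithm 1 then meets every positive gap tolerance after finitely many iterations.

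## 5. Fine-tuning the algorithm

Theorem 3.1 rests on compactness and gives no useful rate. Algorithm 1 can in fact be slow, because it also refines active edges that have no effect on the objective value; see Example 6.1. We now select constraints that determine this value.

### 5.1. Selecting the simplices

A *bisection scheme* is an infinite binary tree $\mathcal T$ of simplices with root $\Delta^S$, in which the children of each node arise by splitting it at a point of one edge. Longest edge bisection with fixed tie-breaking is an example.

A *$\mathcal T$-partition* $\mathcal R$ is obtained from $\{\Delta^S\}$ by replacing simplices by their children finitely often. This takes $|\mathcal R|-1$ bisections, each of which now splits a single simplex.

Each inequality of (ILP) has the form $u^TXv\ge0$, where $u$ and $v$ are possibly equal vertices of one simplex. A *basis* is a set of at most $d+1$ of these inequalities such that deleting all other inequalities leaves the value of (ILP) unchanged. To see that a basis exists, write (ILP) in $d$ affine coordinates on $\mathcal A$.

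- If its value is finite, take the support of a basic optimal dual solution, which has at most $d$ elements.
- If it is infeasible, take a minimal infeasible subsystem, which has at most $d+1$ elements by Helly's theorem.
- If it is unbounded, take the empty set.

**Algorithm 2** (basis rule for a scheme $\mathcal T$).

1. Set $\mathcal P_0=\{\Delta^S\}$ and $\ell=0$.
2. Solve (ILP) and (OLP) for $\mathcal P_\ell$, and find a basis of (ILP).
3. For each basis inequality $u^TXv\ge0$, mark one simplex of $\mathcal P_\ell$ that has $u$ and $v$ as vertices.
4. Also mark one simplex of $\mathcal P_\ell$ of least depth in $\mathcal T$.
5. Replace the marked simplices by their children to obtain $\mathcal P_{\ell+1}$. Increase $\ell$ and go to Step 2.

**Theorem 5.1.** *For every instance, every scheme $\mathcal T$, and every $\mathcal T$-partition $\mathcal R$, Algorithm 2 satisfies*

$$z^{\mathcal I}_\ell\ge z^{\mathcal I}(\mathcal R)\qquad\text{for all }\ell\ge|\mathcal R|-1.$$

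*It reaches this bound with at most $(d+2)(|\mathcal R|-1)$ bisections.*

*Proof.* Suppose that $z^{\mathcal I}_\ell<z^{\mathcal I}(\mathcal R)$. Choose $Y\in\mathcal A\cap\mathcal I_{\mathcal R}$ with $\langle C,Y\rangle>z^{\mathcal I}_\ell$. Then $Y$ violates a basis inequality, say $u^TYv<0$.

By (2.1), the simplex marked for this inequality is not contained in a simplex of $\mathcal R$. It is therefore one of the $|\mathcal R|-1$ nodes that were split to produce $\mathcal R$. The algorithm splits each node at most once, so there are at most $|\mathcal R|-1$ such iterations.

The first claim follows because $z^{\mathcal I}_\ell$ is nondecreasing. The second holds because each iteration marks at most $d+2$ simplices. □

In particular, if some $\mathcal T$-partition gives the exact value $z^*$ as its inner bound, Algorithm 2 attains this bound after finitely many iterations.

### 5.2. Subdividing the simplices

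To obtain rates, we use Maubach's scheme [14]. Put $N=n-1$ and order the root as $(e_1,\dots,e_n)$. For a node $(a_0,\dots,a_N)$ of depth $j$, let $\tau=N-(j\bmod N)$ and $w=\frac12(a_0+a_\tau)$. Its children are

$$
(a_0,\dots,a_{\tau-1},w,a_{\tau+1},\dots,a_N)\quad\text{and}\quad(a_1,\dots,a_\tau,w,a_{\tau+1},\dots,a_N).
$$

In the coordinates $y_i(x)=x_{i+1}+\dots+x_n$, $i=1,\dots,N$, the root is the set $\{1\ge y_1\ge\dots\ge y_N\ge0\}$. We recall a known property of the scheme.

**Lemma 5.2.** *In these coordinates, each node of depth $jN$ lies in a cube of the grid $2^{-j}\mathbb Z^N$ and has two opposite corners of that cube among its vertices.*

*Proof.* Call $(a_0,\dots,a_N)$ a path of step $h$ if $a_0\in h\mathbb Z^N$ and the differences $a_i-a_{i-1}$ are $\pm h$ times distinct unit vectors. Such a path lies in the grid cube with opposite corners $a_0$ and $a_N$. The root is a path of step $1$.

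Start from a path of step $h$ at a depth divisible by $N$. Each of the next $N$ bisections takes the remaining consecutive original vertices, removes the first or the last, and inserts the midpoint of these two. Afterwards, position $i$ holds $\frac12(a_{p_i}+a_{q_i})$, where the integer intervals $[p_i,q_i]$ are nested and $q_i-p_i=i$. The successive differences are $\pm\frac12(a_\nu-a_{\nu-1})$, with each $\nu$ occurring once. The result is a path of step $h/2$, and induction finishes the proof. □

Consequently, there is a constant $\gamma=\gamma(n)$ such that every node $\Delta$ of depth $j$ satisfies

$$
\operatorname{diam}\Delta\le h_j:=\gamma\,2^{-j/N},\qquad \operatorname{vol}\Delta=2^{-j}\operatorname{vol}\Delta^S. \tag{5.1}
$$

### 5.3. Rate of convergence

The inequality in the next lemma is a special case of an error bound of Luo and Sturm [13]. We include a short proof. Like the certificates of Dickinson [9], it uses vectors attached to the faces of the simplex.

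**Lemma 5.3.** *Let $X\in\mathcal C$ with $Z(X)\ne\emptyset$. Then $Z(X)$ is a finite union of polytopes, and there is a $\kappa$ such that*

$$\operatorname{dist}(x,Z(X))\le\kappa\sqrt{x^TXx}\qquad\text{for all }x\in\Delta^S.$$

*Proof.* For each nonempty face $G$ of $\Delta^S$, choose a minimizer $w_G$ of the quadratic form on $G$. First order optimality gives $w_G^TXy\ge w_G^TXw_G\ge0$ for all $y\in G$.

A point of $G$ other than $w_G$ is a convex combination of $w_G$ and a point in a proper face of $G$. Repeating this step, we write any $x\in\Delta^S$ as a convex combination $\sum_{i=1}^r\lambda_iw_{G_i}$ with $G_1\supset\dots\supset G_r$ and $r\le n$. All terms of

$$x^TXx=\sum_{i,j}\lambda_i\lambda_j\,w_{G_i}^TXw_{G_j}$$

are nonnegative.

Let $\beta>0$ be a lower bound for the positive numbers among the finitely many products $w_G^TXw_{G'}$. Put $\eta=\sqrt{x^TXx/\beta}$ and $J=\{i:\lambda_i>\eta\}$. Then $w_{G_i}^TXw_{G_j}=0$ for $i,j\in J$, so $\operatorname{conv}\{w_{G_i}:i\in J\}\subseteq Z(X)$.

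The weights outside $J$ sum to at most $n\eta$. Since $\Delta^S$ has diameter $\sqrt2$, we get $\operatorname{dist}(x,Z(X))\le\sqrt2\,n\eta$. This also holds if $J=\emptyset$, because then $n\eta\ge1$. Finally, the case $\eta=0$ shows that every zero lies in one of these finitely many convex hulls. □

**Theorem 5.4.** *Assume that (CP) has a strictly feasible point and a nonempty bounded optimal set. Let $X^*$ be any optimal solution, and let $k=\dim Z(X^*)$, with $k=0$ if this set is empty. There is a constant $c$, depending on the instance, with the following property. For every $\varepsilon\in(0,\frac12]$, Algorithm 2 with Maubach's scheme satisfies $z^{\mathcal O}_\ell-z^{\mathcal I}_\ell\le\varepsilon$ whenever*

$$
\ell\ \ge\ \begin{cases}c\log(1/\varepsilon)&\text{if }k=0,\\ c\,\varepsilon^{-k/2}&\text{if }k\ge1.\end{cases}
$$

*For large $\ell$, both linear programs have optimal solutions. These solutions stay bounded and accumulate only at optimal solutions of (CP).*

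*Proof.* By Step 4, all simplices of $\mathcal P_\ell$ have depth at least $j$ once $\ell\ge2^j$. Apply Lemma 2.1 to the partitions of uniform depth. It gives an $\ell_1$ and a bounded set containing $K(\mathcal P_\ell)$ for all $\ell\ge\ell_1$, both independent of the run. Let $\widehat X$ be strictly feasible, and let $M$ bound the norms of $\widehat X$ and of the matrices in this set. Put

$$\mu=\min_{x\in\Delta^S}x^T\widehat Xx,\qquad D=z^*-\langle C,\widehat X\rangle,\qquad s=\frac{\varepsilon}{1+5D}\le\frac12.$$

Call a node of depth $j$ *critical* if

$$
Mh_j^2>2s\mu\quad\text{and}\quad u^TX^*u<4Mh_j^2\ \text{ for some point $u$ of the node}. \tag{5.2}
$$

We first show that every iteration $\ell\ge\ell_1$ with gap greater than $\varepsilon$ splits a critical node. Let $X^{\mathcal O}$ be optimal for (OLP), and set

$$Y=\frac{1-s}{2}\,(X^*+X^{\mathcal O})+s\widehat X.$$

Then $Y\in\mathcal A$ and $\|Y\|\le M$. If $Y$ satisfied all basis inequalities, we would have

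$$
z^*\ \ge\ z^{\mathcal I}_\ell\ \ge\ \langle C,Y\rangle=z^*+\frac{1-s}{2}\,(z^{\mathcal O}_\ell-z^*)-sD.
$$

This gives $z^*-z^{\mathcal I}_\ell\le sD$ and $z^{\mathcal O}_\ell-z^*\le4sD$, so the gap would be at most $5sD\le\varepsilon$.

Hence $u^TYv<0$ for some basis inequality. The quadratic form of $X^{\mathcal O}$ is nonnegative at the vertices $u$ and $v$, so (2.2) gives

$$
M\|u-v\|^2\ >\ u^TYu+v^TYv\ \ge\ \tfrac14\,u^TX^*u+2s\mu.
$$

By (5.1), the simplex marked for this inequality is critical.

It remains to count the critical nodes. If $Z(X^*)$ is empty, the second condition in (5.2) bounds their depth independently of $\varepsilon$. Otherwise, Lemma 5.3 shows that each critical node of depth $j$ is contained in the $(1+2\kappa\sqrt M)h_j$-neighborhood of $Z(X^*)$ in $\Delta^S$.

Since $Z(X^*)$ is a finite union of polytopes of dimension at most $k$, this neighborhood has volume $O(h_j^{N-k})$. Nodes of depth $j$ have disjoint interiors and volume proportional to $h_j^N$. So $O(h_j^{-k})$ of them are critical.

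By (5.2), only depths with $h_j>\sqrt{2s\mu/M}$ occur. Summing over these depths gives $O(\log(1/\varepsilon))$ critical nodes if $k=0$, and $O(\varepsilon^{-k/2})$ if $k\ge1$. Each node is split at most once and the gap is nonincreasing, so the iteration bound follows.

The assertion about outer solutions follows from Lemma 2.1. The assertion about inner solutions follows as in Theorem 4.2(b). □

The same orders bound the number of simplices, since $|\mathcal P_\ell|\le1+(d+2)\ell$. The algorithm does not need to know $k$, and the bound holds with the smallest $k$ among all optimal solutions.

For generic right-hand sides, the exponent is bounded in terms of $d$ alone. The proof is a dimension count of the kind used in semidefinite programming [3].

**Corollary 5.5.** *Fix linearly independent $A_1,\dots,A_m\in\mathcal S$. For almost every $b\in\mathbb R^m$, and every $C$ for which the assumptions of Theorem 5.4 hold, the iteration bound is $O(\log(1/\varepsilon))$ if $d\le2$ and $O(\varepsilon^{-\sqrt{d/2}})$ if $d\ge3$.*

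*Proof.* Let $X\in\mathcal C$, and suppose that $Z(X)$ contains a polytope of dimension $k$. The relative interior points of this polytope have a common support $J$ and span a space of dimension $k+1$. They minimize the quadratic form on $\mathbb R^n_+$, so they satisfy $X_{JJ}x_J=0$. Thus $X$ has a principal submatrix of corank at least $k+1$.

The symmetric matrices with this property form an algebraic set of codimension $(k+1)(k+2)/2$. If this number exceeds $d$, the set has dimension less than $\dim\mathcal S-d=m$. Its image under $X\mapsto(\langle A_i,X\rangle)_{i=1}^m$ then has measure zero.

For almost every $b$, all feasible matrices that have zeros therefore satisfy $(k+1)(k+2)\le2d$. This forces $k=0$ if $d\le2$, and $k/2<\sqrt{d/2}$ in general. □

## 6. Worst-case examples

The first example shows that the condition in Theorem 4.2(c) cannot be dropped. It also separates the two selection rules.

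**Example 6.1.** Let $n\ge6$. Let $X(s,t)$ have the diagonal blocks

$$
s\begin{pmatrix}1&-2\\-2&4\end{pmatrix}+tE,\qquad (s-1)E,\qquad \begin{pmatrix}1&4-s-t\\4-s-t&1\end{pmatrix}
$$

of orders $2$, $n-4$, and $2$, and let all its other entries be $1$. We maximize $-t$ subject to $X(s,t)\in\mathcal C$.

The matrix is copositive exactly when its three blocks are. The feasible set is therefore the triangle $s\ge1$, $t\ge0$, $s+t\le5$. The point $(2,1)$ is strictly feasible, and $z^*=0$.

Run Algorithm 1 from $\{\Delta^S\}$. Let $F_1,F_2,F_3$ be the faces of $\Delta^S$ belonging to the blocks, and put $g(x)=x_1-2x_2$. We show by induction that only edges in $F_1$ and $F_2$ are bisected. If this has been so up to the current iteration, then edges joining different faces have $u^TXv=1$. The nonconstant inequalities of (ILP) are

$$
s\ge1,\qquad s+t\le4,\qquad s\,g(u)g(v)+t\ge0,
$$

where the last runs over the edges and vertices in $F_1$.

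The edges in $F_1$ form a dyadic subdivision of this segment. The zero $(\frac23,\frac13)$ of $g$ divides exactly one of them in the ratio $1:2$. Call this edge $f$ and its length $|f|$. Its endpoints satisfy $g(u)g(v)=-|f|^2\ge-2$, and all the other products are positive. So (ILP) has the unique solution $(s,t)=(1,|f|^2)$. The active edges are $f$ and all edges in $F_2$, which completes the induction.

We draw three conclusions.

(a) *(OLP) is unbounded in every iteration of Algorithm 1.* Its nonconstant inequalities are $s\ge1$ and finitely many inequalities $s\,g(v)^2+t\ge0$ with $g(v)\ne0$. They allow $t\to-\infty$ as $s\to\infty$.

(b) *Algorithm 1 needs $\Omega(\varepsilon^{-(n-5)/2})$ iterations to reach $z^{\mathcal I}_\ell\ge-\varepsilon$.* Indeed, this requires $|f|\le\sqrt\varepsilon$. For $\varepsilon<2$, an edge of length at most $2\sqrt\varepsilon$ must therefore have been selected earlier. At that time, no edge in $F_2$ was longer, so every point of $F_2$ was within $2\sqrt\varepsilon$ of a vertex. The face $F_2$ has dimension $n-5$, and each iteration adds one vertex.

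(c) *Algorithm 2 with Maubach's scheme reduces the gap to $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations.* The optimal matrix $X(2,0)$ has exactly one zero in $\Delta^S$, so Theorem 5.4 applies with $k=0$.

Next we show that no selection rule improves on the orders in Theorem 5.4 within Maubach's scheme.

**Proposition 6.2.** *Let $0\le k\le n-2$. There is a strictly feasible instance with a unique optimal solution $X^*$ and $\dim Z(X^*)=k$ for which the following holds. Every partition $\mathcal P$ in Maubach's scheme with $z^{\mathcal I}(\mathcal P)\ge z^*-\varepsilon$ has*

- *$\Omega(\log(1/\varepsilon))$ simplices if $k=0$,*
- *$\Omega(\varepsilon^{-k/2})$ simplices if $k\ge1$,*
- *$\Omega(\varepsilon^{-(n-1)/2})$ simplices if all its simplices have the same depth.*

*Proof.* Put $r=N-k\ge1$, $p=2r+1$, and $c_i=(r+1-i)/p$ for $i=1,\dots,r$. Define $Q\in\mathcal S$ by

$$u^TQv=\sum_{i=1}^r\big(y_i(u)-c_i\big)\big(y_i(v)-c_i\big)\qquad(u,v\in\Delta^S).$$

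Consider the problem of maximizing $\lambda$ subject to $Q-\lambda E\in\mathcal C$. Up to a constant in the objective, it has the form (CP). It is strictly feasible, and its unique solution is $\lambda=0$. Since $1>c_1>\dots>c_r>0$, the set $Z(Q)$ has dimension $k$.

The hypothesis on $\mathcal P$ means that $Q+\varepsilon E\in\mathcal I_{\mathcal P}$. For small $\varepsilon$, let $j$ be the largest integer with $4^{-j}>p^2\varepsilon$.

Suppose that a simplex of $\mathcal P$ of depth at most $jN$ meets $Z(Q)$. It contains a node of depth $jN$ that meets $Z(Q)$. Let $u$ and $v$ be the opposite corners given by Lemma 5.2. For each $i\le r$, the number $c_i$ lies between $y_i(u)$ and $y_i(v)$. Since $p$ is odd and does not divide $r+1-i$, its distance from each of them is at least $2^{-j}/p$. Thus

$$u^TQv\le-4^{-j}/p^2<-\varepsilon,$$

contradicting (2.1).

All simplices of $\mathcal P$ that meet $Z(Q)$ therefore have depth greater than $jN$. This gives $|\mathcal P|>jN$ in general, and $|\mathcal P|>2^{jN}$ for uniform depth. These simplices have diameter $O(2^{-j})$ and cover $Z(Q)$, so there are $\Omega(2^{jk})$ of them. As $2^j$ is of order $\varepsilon^{-1/2}$, the three bounds follow. □

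## 7. Conclusions

For strictly feasible copositive programs, the inner bounds of the longest active edge rule converge without any hypothesis on the partitions it generates. The outer bounds converge once an outer problem has a nonempty bounded optimal set. The basis rule attains inner bounds at a cost within a factor $d+2$ of the best selection from the same scheme. Under the assumptions of Theorem 5.4, its exponent is determined by the zero set of an optimal matrix.

We leave the following questions open.

- Does Algorithm 1 admit an iteration bound for its inner values that is polynomial in $1/\varepsilon$? Our proof gives none, and Example 6.1 shows that the exponent would be at least $(n-5)/2$.
- Can a rule that also chooses the bisection edges from the LP solutions beat the order $\varepsilon^{-k/2}$? Theorem 5.1 and Proposition 6.2 concern fixed schemes only.
- Is Algorithm 2 useful for large $n$? Our constants may grow exponentially or faster with $n$, and we have not tested the method numerically.
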